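# Robust inventory control with leadtimes under interval demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a single buffer with backlogging and linear costs. Each demand lies in a known interval, orders take $L$ periods to arrive, and the worst-case total cost is to be minimized. For $L=0$ the problem is polynomially solvable and a basestock policy is optimal. We prove that it is PSPACE-hard when $L$ is part of the input. The worst-case ratio between the best basestock policy and the optimum is $\Theta(L+1)$ for time-varying costs. It is at most an absolute constant for stationary costs, provided the ordering cost does not exceed the backlogging cost. When all holding and backlogging costs lie within a fixed factor of each other, we give a polynomial-time approximation scheme whose exponent does not depend on $L$.

## 1 Introduction

This paper examines what a delivery leadtime does to the simplest robust inventory problem. Bienstock and Özbay [BO08] computed robust ordering policies for a buffer with immediate delivery. The application that motivated them had long leadtimes, and they left such systems for later work (their Section 6.5). With backlogging and independent random demands, a leadtime is removed by a change of variables. We show that in the min-max setting it changes both the optimal policies and the complexity of the problem.

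There are $T$ periods, a leadtime $0\le L<T$, and an initial inventory $x_1$. In period $t$:

(a) A quantity $u_t\ge0$ is delivered, at cost $c_tu_t$.

(b) An adversary picks a demand $d_t\in[\mu_t-\delta_t,\mu_t+\delta_t]$, where $0\le\delta_t\le\mu_t$. Inventory becomes $x_{t+1}=x_t+u_t-d_t$.

(c) We pay $\mathcal W_t(x_{t+1})$, where $\mathcal W_t(x)=\max\{h_tx,-b_tx\}$.

The data are rational and the costs are nonnegative. The deliveries $u_1,\dots,u_L$ are already in transit, so they are part of the input and have $c_t=0$. For $t>L$, the delivery $u_t$ is ordered at the start of period $t-L$. Writing $n=L+1$, a *policy* therefore specifies $u_t$ as a function of $d_1,\dots,d_{t-n}$. The *cost* of a policy is its worst-case total cost, and $\mathrm{OPT}$ is the least cost of a policy.

Let $U_t=x_1+\sum_{j\le t}u_j$ and $D_t=\sum_{j\le t}d_j$. Just before $u_t$ is ordered, the inventory position (net inventory plus goods in transit) equals $U_{t-1}-D_{t-n}$. A *basestock policy* raises this position to a level $\sigma_t$, which may depend on $t$:

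$$U_t=\max\{U_{t-1},\ \sigma_t+D_{t-n}\},\qquad t>L. \tag{1}$$

**Example 1.1** Let $L=1$, $h_t=b_t=1$, $c_t=0$, $d_t\in[1,3]$, $x_1=0$ and $u_1=2$. Every basestock policy costs at least $2T-O(1)$. The rule $u_t=\frac32d_{t-2}-\frac12d_{t-3}$, with $d_j=2$ for $j\le0$, costs $\frac32T+O(1)$, and so does an optimal policy. (See Section 4.4.)

The reason is that consecutive leadtime windows overlap. To make many of them expensive, the adversary must use long runs of high or low demand. A good policy extrapolates these runs, and a basestock policy cannot.

### 1.1 Prior work

Karlin and Scarf [KS58] reduced the stochastic backlogging problem with a leadtime to a one-dimensional problem in the inventory position. The reduction uses the additivity of expectation, and a maximum over demands is not additive.

For interval demand and $L=0$, the min-max problem is well understood. Dynamic programming gives an optimal basestock policy [BIP10, S11]. Bertsimas, Iancu and Parrilo [BIP10] proved that affine policies, as proposed in [BGNV05], are also optimal, so one linear program gives $\mathrm{OPT}$. They also showed that this can fail in slightly more general models. See [ISS13] for extensions. At the other extreme is the *static* problem, where all orders are fixed in advance. For interval demand it too is polynomially solvable [BO08, Section 2.1.1]. The leadtime problem lies between these two easy cases.

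Robust models with leadtimes have been treated by restricting the policies, as in [BGS09], or by solving a different problem on a rolling horizon, as in [SV19]. For the problem above, we know of no earlier complexity classification, and of no guarantee against the optimal policy for general $L$.

The complexity of general one-stage and two-stage robust linear programs is classified in [PKGH26]. Multistage robust versions of many NP-complete problems are PSPACE-complete [GJOW26]. Our problem has no discrete decisions, and it has one item and independent demand intervals.

Several of our tools come from elsewhere. The hardness proof simulates a game against nature in the sense of Papadimitriou [P85], and uses the usual encoding of a circuit as a subset-sum equation. Hardness of stochastic programs through expectations of piecewise-linear functions appears in [DS06, HKW16]. Splitting time into residue classes, and using an adversary that is constant on blocks, are standard devices in prediction with delay [WO02].

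### 1.2 Results in this paper

**Theorem 1.2** *With $L$ part of the input and numbers written in binary, it is PSPACE-hard to decide whether $\mathrm{OPT}$ is at most a given rational. This holds even if $h_t=b_t\in[1,2]$ and $c_t\in\{0,1\}$ for all $t$. Without these bounds on the costs, computing the first order of an optimal policy is also PSPACE-hard.*

**Theorem 1.3** *A linear program with $O(T)$ variables and constraints yields a number $G$ and a basestock policy of cost at most $G$, with the following guarantees.*

*(i) For all data, $G\le4(L+1)\,\mathrm{OPT}$.*

*(ii) If $h_t=h>0$ and $b_t=b>0$ for all $t$, and $c_t=c\le b$ for $t>L$, then $G\le46\,\mathrm{OPT}$.*

*Moreover, the order of growth in (i) cannot be improved:*

*(iii) For every $L$ and $\epsilon>0$ there is an instance on which every basestock policy costs at least $(1-\epsilon)\frac{L+1}{4}\mathrm{OPT}>0$.*

**Theorem 1.4** *Suppose $1\le h_t,b_t\le\kappa$ for all $t$, and let $0<\epsilon\le1$. A policy of cost at most $(1+\epsilon)\mathrm{OPT}$ can be computed in time $(\kappa T/\epsilon)^{O(\kappa^3/\epsilon^3)}$ times a polynomial in the input size. The leadtime, the ordering costs and the demand intervals are arbitrary.*

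The instances in the first part of Theorem 1.2 satisfy the hypothesis of Theorem 1.4 with $\kappa=2$. On this class, exact optimization is PSPACE-hard, while any fixed accuracy is attainable in polynomial time. By comparison, the state of the usual dynamic program has dimension proportional to $L$.

**Notation 1.5** Let $e_t=d_t-\mu_t$, $E_t=\sum_{j\le t}e_j$ and $Y_t=U_t-\sum_{j\le t}\mu_j$, so that $x_{t+1}=Y_t-E_t$. A demand is *high* if $e_t=\delta_t$ and *low* if $e_t=-\delta_t$. Let $\overline D_t$ and $\underline D_t$ be the values of $D_t$ when all demands are high, respectively low. Put

$$\Delta_t=\overline D_t-\underline D_t,\qquad R_t=\sum_{t-n<j\le t}\delta_j,\qquad n_j=\min\{n,T-j+1\},\qquad \mathcal R=\sum_tR_t=\sum_jn_j\delta_j .$$

Sums over periods include only indices $j\ge1$. Note that $\Delta_t-\Delta_{t-n}=2R_t$.

Section 2 contains two preliminary lemmas. Sections 3, 4 and 5 prove the three theorems in turn, and Section 6 discusses other models.

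## 2 Two facts about the adversary

**Lemma 2.1** *An optimal policy exists, and $\mathrm{OPT}$ is unchanged if every demand must be high or low.*

*Proof.* The restricted problem is a finite linear program. Take an optimal solution. For a general demand vector $d$, let $\tilde d$ be a random high/low vector with independent coordinates and mean $d$, and set $u_t(d)=\mathbf E\,u_t(\tilde d)$. This is a policy. Total cost is jointly convex in deliveries and demands, so by Jensen's inequality its cost is at most the restricted optimum. ■

**Lemma 2.2** *If $h_t\ge h>0$ and $b_t\ge b>0$ for all $t$, then*

$$\mathrm{OPT}\ \ge\ \frac{2hb}{h+b}\sum_j\delta_j\sum_{i=0}^{n_j-1}\Big(1-\frac in\Big)\ \ge\ \frac{hb}{h+b}\,\mathcal R .$$

*Proof.* Cut the horizon after each period of a uniformly random residue class modulo $n$. Independently for each resulting block, make all its demands high with probability $h/(h+b)$, and all low otherwise.

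Condition on the cuts and on the blocks preceding that of period $t$. Then $U_t$ is fixed. Thus $x_{t+1}=y\mp g$, where $y$ is fixed and $g$ is the sum of $\delta_j$ over the periods $j\le t$ of the block. The expected cost in period $t$ is at least

$$\frac h{h+b}\,b(g-y)+\frac b{h+b}\,h(y+g)=\frac{2hb}{h+b}\,g .$$

Finally, for $i<n$, periods $j$ and $j+i$ share a block with probability $1-i/n$. ■

## 3 The complexity of the problem

We first show that the inventory problem contains a forecasting game. The dual of that game is an optimization problem over martingales, in which we encode a quantified Boolean formula.

### 3.1 A forecasting game

A *forecasting game* is a sequence of steps with data $\omega_j\ge0$, $\delta_j\ge0$ and an *offset* $o_j$. In step $j$ the decision maker, who has seen $e_1,\dots,e_{j-1}$, announces a real number $y_j$. The adversary then picks $e_j\in[-\delta_j,\delta_j]$. With $E$ the sum of all the $e_j$, the decision maker pays

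$$\sum_j\big(\omega_j|E-y_j|+o_je_j\big). \tag{2}$$

**Lemma 3.1** *Given a forecasting game of value $v$, we can construct an inventory instance and a number $C_0$ with $\mathrm{OPT}=C_0+v$, in time polynomial in the size of the game and in $\max_j|o_j|$. The instance has $c_t\in\{0,1\}$, and $h_t=b_t$ is either a positive $\omega_j$ or a number in $[1,2]$. If $\omega_1>0$, the first order of any optimal policy determines an optimal $y_1$.*

*Proof.* An *idle* step has $\omega_j=\delta_j=0$. It does not affect the game, whatever its offset. Insert idle steps, anywhere after the first step, so that the resulting $L$ steps have two properties:

- With $o_{L+1}=0$, each difference $g_j=o_j-o_{j+1}$ satisfies $1\le|g_j|\le2$.
- The number of steps with $\omega_j=0$ is even.

This is possible because every number $g$ is a sum of $O(|g|+1)$ numbers of absolute value in $[1,2]$. Three further differences $1,1,-2$ correct the parity if needed.

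Let $A=1+\sum_j\delta_j$, $T=2L$, $x_1=0$ and $\mu_t=2A$ for all $t$. Periods $j\le L$ use the given $\delta_j$, and later periods have $\delta_t=0$. Any values $Y_t\in[-A,A]$ then correspond to nonnegative deliveries. The quantity $y_j=Y_{L+j}$ may depend exactly on $e_1,\dots,e_{j-1}$.

For $t\le L$, set $h_t=b_t=|g_t|$, and choose the goods in transit so that $Y_t=-A\operatorname{sign}(g_t)$. Period $t$ then costs $|g_t|A+g_tE_t$. Hence the first $L$ periods cost a constant plus $\sum_jo_je_j$.

Define the remaining costs backwards from $c_{2L+1}=0$:

- If $\omega_j>0$, set $h_{L+j}=b_{L+j}=\omega_j$ and $c_{L+j}=c_{L+j+1}$.
- If $\omega_j=0$, set $h_{L+j}=b_{L+j}=1$ and $c_{L+j}=1-c_{L+j+1}$.

Let $f_j=c_{L+j}-c_{L+j+1}$. The ordering cost is a constant plus $\sum_jf_jy_j$, and $\sum_jf_j=c_{L+1}=0$ by parity. If $\omega_j=0$, then $f_j=\pm1$ and

$$f_jy_j+|y_j-E|\ge f_jE,$$

with equality at $y_j=-f_jA$.

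So the total cost is at least a constant $C_0$ plus (2), and equality can be attained. Restricting the other forecasts to $[-A,A]$ does not increase (2). Both claims follow. ■

### 3.2 The martingale problem

A *strategy* consists of a filtration $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ on some probability space, and random variables $Z_i\in[-1,1]$ with $\mathbf E[Z_i\mid\mathcal F_{i-1}]=0$. We call the $Z_i$ *coins*. A coin need not be known at its own time $i$.

**Lemma 3.2** *The value of a forecasting game is the maximum, over all strategies, of*

$$\sum_j\delta_j\,\mathbf E|o_j+N_j|,\qquad\text{where } N_j=\sum_{i\le j}\omega_i\,\mathbf E[Z_i\mid\mathcal F_j]. \tag{3}$$

*Proof.* If $e_j$ is $\mathcal F_j$-measurable and $y_j$ is bounded and $\mathcal F_{j-1}$-measurable, then

$$\mathbf E\sum_j\big(\omega_jZ_j(E-y_j)+o_je_j\big)=\sum_j\mathbf E\big[e_j(o_j+N_j)\big]. \tag{4}$$

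Given a strategy, let the adversary play $e_j=\delta_j\operatorname{sign}(o_j+N_j)$. Against any forecasts, the expectation of (2) is at least (4), which then equals (3).

For the converse, the argument of Lemma 2.1 lets us assume $e_j=\pm\delta_j$. Linear programming duality gives a distribution of $e$ under which all forecasts have expected payment at least the value. Let $\mathcal F_j$ be generated by $e_1,\dots,e_j$, and let $y_j$ be a conditional median of $E$ given $\mathcal F_{j-1}$. Set $Z_j=\operatorname{sign}(E-y_j)$, choosing its value in $[-1,1]$ on the event $E=y_j$ so that its conditional mean is zero. The expectation of (2) now equals (4), which is at most (3). ■

Now take weights $w_1,\dots,w_N\in[1,2]$, a number $s_0\in[-1,1]$, and explicitly given convex piecewise-linear functions $\phi_1,\dots,\phi_N$ on $[-3N,3N]$. The *martingale problem* is to maximize, over all strategies,

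$$\sum_{k=1}^N\mathbf E\,\phi_k(S_k),\qquad S_k=s_0+\sum_{i\le k}w_i\,\mathbf E[Z_i\mid\mathcal F_k]. \tag{5}$$

**Corollary 3.3** *In polynomial time we can construct an inventory instance with $h_t=b_t\in[1,2]$ and $c_t\in\{0,1\}$, whose optimum differs from that of (5) by a known constant.*

*Proof.* Write $\phi_k(S)$ as an affine function plus $\sum_l\delta_{kl}|S-\theta_{kl}|$, with $\delta_{kl}\ge0$. The affine part contributes a constant, since $\mathbf ES_k=s_0$.

For each $k$ in turn, create a group of steps. The first step of the group has $(\omega,\delta,o)=(w_k,0,0)$. It is followed by a step $(0,\delta_{kl},s_0-\theta_{kl})$ for each $l$.

By Jensen's inequality, (3) does not decrease if everything revealed during a group is revealed at its first step. This change preserves the constraints on the coins of positive weight. For such strategies, (3) is (5) without the affine parts. Apply Lemmas 3.2 and 3.1. ■

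### 3.3 Encoding a formula

It is PSPACE-complete to decide the truth of $\exists v_1\forall v_1'\cdots\exists v_r\forall v'_r\,\Phi$, for a Boolean formula $\Phi$ [SM73]. We build a martingale problem whose coins come in *singles* and in *pairs* of consecutive coins. The objective will force each single to be a fair toss. For a pair, it will be indifferent between two independent tosses and one toss used twice.

**The coins.** For now think of $Z_i=\pm1$, and let $\xi_i=(1+Z_i)/2$. The coins occur in the following order.

1. For each $l=1,\dots,r$ there are $2r+2$ pairs and then one single. We declare $v_l$ true if the two coins agree in every one of these pairs. We declare $v_l'$ true if the single equals $1$.

2. Take a circuit of NAND gates that computes $\Phi$ from the preceding bits $\xi_i$. Add two singles for each gate, an output bit and a slack bit. Let $\alpha$ be the number of these singles, and $N_0$ the number of coins so far.

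3. Finally there are $p$ *noise* singles, with $p$ chosen below. Let $N=N_0+p$.

For each gate write the equation

$$\xi_{\text{in}_1}+\xi_{\text{in}_2}+2\xi_{\text{out}}+\xi_{\text{slack}}=3 .$$

Given the inputs it has a unique $0$–$1$ solution, in which the output is correct. Also write $\xi_{\text{out}}=1$ for the last gate. Every left-hand side is at most $5$. Multiplying the equations by distinct powers of $6$ and adding them gives one equivalent equation $X=0$, where

$$X=\sum_{i\le N_0}a_i\xi_i-a_0$$

and the $a_i$ are nonnegative integers. Given the coins of item 1, exactly one outcome of the coins of item 2 makes $X=0$ if $\Phi$ holds, and none does otherwise.

Let $M=2^p$ be the least power of two that is at least $a_0+\sum_{i\le N_0}a_i$. Give the noise coins the coefficients $a_i=1,2,\dots,2^{p-1}$.

**The objective.** Put

$$\bar\Lambda=M(19N)^N,\qquad \eta=\frac{2^{-\alpha-r-4}}{M^2\bar\Lambda},\qquad w_i=1+\frac{\eta a_i}2,\qquad s_0=\eta\Big(\frac12\sum_{1\le i\le N_0}a_i-a_0\Big).$$

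Let $\|S\|$ be the distance from $S$ to the nearest integer. Define

$$\psi_{N_0}(S)=(\|S\|-\eta)^+,\qquad \psi_N(S)=2M\Big(\|S\|-\eta\,\frac{M+1}2\Big)^+,$$

and $\psi_k=0$ for all other $k$.

Define $\lambda_k$ backwards, writing $\Lambda_k=\sum_{l\ge k}\lambda_l$. If $k$ is the first coin of a pair, let

$$\beta_k=2w_kw_{k+1}\Lambda_{k+1}+\tfrac12\eta a_ka_{k+1},\qquad \lambda_k=\beta_k/w_k^2. \tag{6}$$

For every other $k$, let

$$\lambda_k=6M+12N\Lambda_{k+1}. \tag{7}$$

In both cases $\lambda_k\le6M+12N\Lambda_{k+1}$, so $\Lambda_1\le\bar\Lambda$ by induction. Finally, set

$$\phi_k(S)=\lambda_k\big(S^2-\|S\|^2\big)+\psi_k(S).$$

The function $S^2-\|S\|^2=\max_{m\in\mathbb Z}(2mS-m^2)$ is piecewise linear, and its slope rises by $2$ at each half-integer. The slope of $\psi_k$ falls only at half-integers, and by at most $4M$. Since $\lambda_{N_0},\lambda_N\ge6M$, every $\phi_k$ is convex. Each has $O(N)$ pieces on $[-3N,3N]$, and all numbers have polynomial length.

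### 3.4 The value of the encoded problem

We work with the upper bound

$$J=\sum_k\mathbf E\big[\lambda_kS_k^2+\psi_k(S_k)\big]$$

on the objective (5). The *deadline* of coin $i$ is $i+1$ if it is the first of a pair, and $i$ otherwise. A strategy is *normal* if each coin is $\pm1$-valued and is measurable at its deadline.

**Lemma 3.4** *Every strategy can be made normal without decreasing $J$.*

*Proof.* We treat one coin $i$ at a time. Let $k$ be its deadline, $z=\mathbf E[Z_i\mid\mathcal F_k]$ and $\rho=\mathbf E(1-z^2)$. Using fresh independent randomness, revealed at time $k$, replace $Z_i$ by a $\pm1$ variable $Z_i'$ of conditional mean $z$.

The result is a strategy. The conditional expectations of the other coins are unchanged, and so is $S_l$ for $l<k$. At time $k$ we add $w_i(Z_i'-z)$ to $S_k$, which raises $\mathbf ES_k^2$ by $w_i^2\rho$.

A variable in $[-1,1]$ with mean $z$ has mean absolute deviation at most $1-z^2$. Hence, for $l\ge k$, the expected absolute change in $S_l$ is at most $2w_i\rho$. The function $S^2$ is $6N$-Lipschitz on $[-3N,3N]$, and the Lipschitz constants of the $\psi_l$ sum to at most $3M$. By (7), all other terms of $J$ together fall by at most

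$$2w_i\rho\,(6N\Lambda_{k+1}+3M)=\lambda_kw_i\rho\le\lambda_kw_i^2\rho .\qquad■$$

In a normal strategy, a single $i$ is a fair toss independent of $\mathcal F_{i-1}$, and hence of all earlier coins. For the first coin $k$ of a pair, put $z_k=\mathbf E[Z_k\mid\mathcal F_k]$ and $\gamma_k=\mathbf E[Z_kZ_{k+1}]$.

**Lemma 3.5** *There is a constant $C$, computable in polynomial time, such that every normal strategy satisfies*

$$J=C+\eta\,\mathbf P(X=0)-\sum_{\text{pairs }(k,k+1)}\beta_k\big(1-\mathbf Ez_k^2-\gamma_k\big). \tag{8}$$

*Each term of the sum is nonnegative.*

*Proof.* The variable $\nu=\frac12\sum_{i>N_0}a_iZ_i$ is independent of $X$. It is uniform on the $M$ equally spaced points from $-\frac{M-1}2$ to $\frac{M-1}2$. We have $\|S_{N_0}\|=\eta|X|$ and $\|S_N\|=\eta|X+\nu|$. Since $X$ is an integer with $|X|\le M$,

$$2M\,\mathbf E\Big[\Big(|X+\nu|-\frac{M+1}2\Big)^+\,\Big|\,X\Big]=2\sum_{j=1}^M(|X|-j)^+=X^2-|X| .$$

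Adding $(|X|-1)^+$ gives

$$\sum_k\mathbf E\,\psi_k(S_k)=\eta\,\big(\mathbf EX^2-1+\mathbf P(X=0)\big).$$

Two coins that do not form a pair are uncorrelated, because the later one has mean zero given the earlier one. Therefore:

- $\mathbf EX^2$ is a constant plus $\frac12\sum_ka_ka_{k+1}\gamma_k$, summed over pairs.
- If $l$ is not the first of a pair, $\mathbf ES_l^2$ is a constant plus $2\sum_{k<l}w_kw_{k+1}\gamma_k$.
- If $l$ is the first of a pair, $\mathbf ES_l^2=\mathbf ES_{l-1}^2+w_l^2\,\mathbf Ez_l^2$.

By (6), both $\gamma_k$ and $\mathbf Ez_k^2$ have coefficient $\beta_k$ in $J$. This proves (8).

For the last claim, let $s\in\{\pm1\}$ be the sign of $z_k$, with $s=1$ if $z_k=0$. It is $\mathcal F_k$-measurable, so

$$\gamma_k=\mathbf E[(Z_k-s)Z_{k+1}]\le\mathbf E|Z_k-s|=1-\mathbf E|z_k|\le1-\mathbf Ez_k^2 .\qquad■$$

*Proof of Theorem 1.2.* In a normal strategy, $\mathbf P(X=0)=2^{-\alpha}\mathbf P(\Phi\text{ holds})$.

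Suppose the quantified formula is false. The fair tosses $v_1',\dots,v'_r$ follow a fixed winning strategy of the universal player with probability $2^{-r}$. By Lemmas 3.4 and 3.5, the value of (5) is at most

$$C+\eta2^{-\alpha}(1-2^{-r}). \tag{9}$$

Suppose the formula is true. We play each pair $(k,k+1)$ in one of two modes, chosen from the earlier coins.

- Reveal nothing at time $k$, and at time $k+1$ set both coins equal to one fair toss.
- Toss the coins independently, at times $k$ and $k+1$.

Conditionally on the past, $(z_k^2,\gamma_k)$ is $(0,1)$ in the first mode and $(1,0)$ in the second. So the sum in (8) vanishes.

Follow a winning strategy of the existential player. Use the first mode for all pairs of $v_l$ if $v_l$ should be true, and the second mode otherwise. The probability that some $v_l$ gets the wrong value is at most $r2^{-2r-2}\le2^{-r-2}$. Hence $J\ge C+\eta2^{-\alpha}(1-2^{-r-2})$.

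In this strategy every $\mathbf E[Z_i\mid\mathcal F_k]$ lies in $\{0,\pm1\}$, so $\|S_k\|\le2M\eta$. Thus (5) is below $J$ by at most $\bar\Lambda(2M\eta)^2=\eta2^{-\alpha-r-2}$, and it strictly exceeds (9). Corollary 3.3 now gives the first two statements of the theorem.

For the last statement, take the forecasting game just constructed, with value $v$. Let $A=\sum_j\delta_j$ and $\omega=\max_j|o_j|+\sum_j\omega_j$. Lower every offset by $\omega$, and prepend a step with data $(\omega,3A,0)$ and forecast $y$.

Suppose $|y|\le2A$. If the adversary opens with $3A$, the rest of the game has the original offsets. If it opens with $-3A$, the offsets are $o_j-2\omega$, and by Lemma 3.2 that game has value $v'=\sum_j\delta_j(2\omega-o_j)$. So the forecast $y$ leads to the value

$$3A\omega+\max\{v-\omega y,\ v'+\omega y\}.$$

For $|y|>2A$ this expression is a lower bound. Since $0\le v,v'\le3A\omega$, the unique optimal forecast is $y=(v-v')/(2\omega)$. It reveals $v$, and by Lemma 3.1 so does the first order of any optimal policy. ■

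## 4 The basestock problem

### 4.1 A linear program for the levels

A *plan* is a nondecreasing sequence $(P_0,\dots,P_T)$ that agrees with the given values $U_t$ for $t\le L$. For plans $P$ and $Q$, let

$$H(P)=\sum_th_t(P_t-\underline D_t)^+,\qquad B(Q)=\sum_t\Big(c_t(Q_t-Q_{t-1})+b_t(\overline D_t-Q_t)^+\Big).$$

The linear program of Theorem 1.3 is

$$G=\min\big\{H(P)+B(Q)\ :\ P,Q\text{ plans},\ \ Q_t-P_t\le\Delta_{t-n}\text{ for all }t\big\}. \tag{10}$$

**Lemma 4.1** *(a) If $(P,Q)$ is feasible for (10), the basestock policy with $\sigma_t=Q_t-\overline D_{t-n}$ costs at most $H(P)+B(Q)$.*

*(b) The plans $P$ and $Q$ that a basestock policy produces under all-low and all-high demands are feasible for (10).*

*Proof.* (a) For any demands, induction on (1) gives

$$\sigma_t\le U_t-D_{t-n}\le P_t-\underline D_{t-n}.$$

Hence $Q_t-\overline D_t\le x_{t+1}\le P_t-\underline D_t$. Also, for $t>L$,

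$$u_t\le(\sigma_t-\sigma_{t-1}+D_{t-n}-D_{t-n-1})^+\le Q_t-Q_{t-1}.$$

(b) This follows by induction on (1), since $\Delta_t$ is nondecreasing. ■

In particular, $G$ is at most twice the cost of the best basestock policy. It remains to compare $G$ with $\mathrm{OPT}$.

### 4.2 General costs

Given cuts $0=j_0<j_1<\dots<j_m=T$, *block* $k$ consists of the periods $j_{k-1}<t\le j_k$.

**Lemma 4.2** *Suppose every block has at most $n$ periods. Then there are plans $P,Q$ with $H(P)\le2\,\mathrm{OPT}$ and $B(Q)\le2\,\mathrm{OPT}$, such that $Q_t-P_t\le\Delta_{j_{k-1}}$ for each $t$ in block $k$.*

*Proof.* Call a vector $y=(y_t)_{j_{k-1}\le t\le j_k}$ *admissible* if its increments are nonnegative and equal the given $u_t$ for $t\le L$. Its first coordinate represents the inventory at the start of block $k$, and its increments represent the deliveries.

Let $V_{m+1}=0$. Let $F_k^+(y)$ be the cost of block $k$ under high demands, plus $V_{k+1}$ of the closing inventory. Define $F_k^-(y)$ in the same way for low demands. Set

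$$V_k(x)=\min\big\{\max\{F^+_k(y),F_k^-(y)\}\ :\ y\text{ admissible, with first coordinate }x\big\}.$$

Under any policy, the deliveries of a block depend only on demands in earlier blocks. Hence $V_1(x_1)\le\mathrm{OPT}$.

Each $V_k$ is nonnegative, convex and piecewise linear, so it attains its minimum $v_k$. Let $\bar y^k$ be an admissible vector attaining $v_k$.

Admissible vectors are closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. Each $F_k^\pm$ is a sum of functions of single coordinates, and is at least $v_{k+1}$ on admissible vectors. So if $y$ attains $V_k(x)$, then for either choice $F=F^\pm_k$,

$$F(y\vee\bar y^k)+F(y\wedge\bar y^k)=F(y)+F(\bar y^k)\le V_k(x)+v_k,$$

and therefore

$$F(y\vee\bar y^k),\ F(y\wedge\bar y^k)\ \le\ V_k(x)+v_k-v_{k+1}. \tag{11}$$

We build two trajectories from $x_1$. The first has low demands. In block $k$ it takes a vector $y$ that is optimal for its current inventory, and uses $p^k=y\vee\bar y^k$. This may raise its inventory for free at the start of the block. The second has high demands and, with its own optimal $y$, uses $q^k=y\wedge\bar y^k$. This may discard inventory.

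Summing (11) shows that each trajectory costs at most $V_1(x_1)+v_1\le2\,\mathrm{OPT}$. Moreover, $q^k\le\bar y^k\le p^k$.

For $t$ in block $k$, put $\tilde P_t=p^k_t+\underline D_{j_{k-1}}$ and $\tilde Q_t=q^k_t+\overline D_{j_{k-1}}$. With $\tilde P_0=\tilde Q_0=x_1$, we have

$$\tilde P_t-\tilde P_{t-1}\ge p^k_t-p^k_{t-1},\qquad \tilde Q_t-\tilde Q_{t-1}\le q^k_t-q^k_{t-1},\qquad \tilde Q_t-\tilde P_t\le\Delta_{j_{k-1}} .$$

In particular, $\tilde Q_t\le U_t\le\tilde P_t$ for $t\le L$.

For $t>L$, define the plans by $P_t=\tilde P_t$ and $Q_t=\max\{Q_{t-1},\tilde Q_t\}$. Then $P\le\tilde P$, $Q\ge\tilde Q$ and $Q_t-Q_{t-1}\le q^k_t-q^k_{t-1}$. These give the two cost bounds. The bound on $Q_t-P_t$ follows by induction, because $P$ and $\Delta$ are nondecreasing. ■

*Proof of Theorem 1.3(i).* For each residue $r$ modulo $n$, cut at $0$, at $T$, and at all $j\equiv r$. Lemma 4.2 gives plans $P^r,Q^r$. Let $P=\max_rP^r$ and $Q=\min_rQ^r$.

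For $t\ge n$ and $r\equiv t$, the block of $t$ begins just after $t-n$. Hence $Q_t-P_t\le Q^r_t-P^r_t\le\Delta_{t-n}$, so $(P,Q)$ is feasible for (10).

Clearly $H(P)\le\sum_rH(P^r)$. Since $Q_t-Q_{t-1}\le\max_r(Q^r_t-Q^r_{t-1})$, we also have $B(Q)\le\sum_rB(Q^r)$. Thus $G\le4n\,\mathrm{OPT}$. ■

### 4.3 Stationary costs

*Proof of Theorem 1.3(ii).* First suppose $b\le h$. Lemma 2.2 gives $b\mathcal R\le2\,\mathrm{OPT}$. Take one pair $P,Q$ from Lemma 4.2, and replace $Q_t$ by $\min\{Q_t,P_t+\Delta_{t-n}\}$. This makes the pair feasible and lowers $Q_t$ by at most $2R_t$. The ordering cost does not rise. Hence $G\le4\,\mathrm{OPT}+2b\mathcal R\le8\,\mathrm{OPT}$.

Now suppose $b>h$, so that $h\mathcal R\le2\,\mathrm{OPT}$. We use two partitions, with interior cuts at the even and at the odd multiples of $n$. Call a period $t$ of block $k$ *late* if $t-n\ge j_{k-1}$. Every $t>L$ is late in at least one partition. Put

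$$\rho_t=\underline D_t+2R_t,\qquad \theta_t=2R_t+2R_{t-n}.$$

Then $\Delta_t-\Delta_{j_{k-1}}\le\theta_t$ for $t$ in block $k$, and $h\sum_t\theta_t\le8\,\mathrm{OPT}$.

**Thresholds.** Fix one partition, with $m$ blocks. Define

$$B_k(z)=b\sum_{t\text{ late in block }k}(\rho_t-z)^+,\qquad H_k(z)=h\sum_{t\text{ in block }k+1}(z-\underline D_t)^+,$$

with $H_m=0$. Starting from $V_{m+1}=0$ and $v_{m+1}=0$, choose $z_k$ and $v_k$ so that

$$v_k=B_k(z_k)+v_{k+1}=H_k(z_k)+V_{k+1}(z_k),$$

and let $V_k(z)=H_k(z\vee z_k)+V_{k+1}(z\vee z_k)$.

Inductively, $V_k$ is continuous and nondecreasing, and equals $v_k$ for $z\le z_k$. The number $z_k$ exists because $B_k+v_{k+1}-H_k-V_{k+1}$ is nonnegative for small $z$ and nonpositive for large $z$. Unrolling the two recursions gives

$$v_1=\sum_kB_k(z_k)=\sum_kH_k\big(\max_{l\le k}z_l\big). \tag{12}$$

**A bound on $v_1$.** We describe an adversary against an optimal policy. Let $\Omega_t=D_t-\underline D_t$ and $\xi_k=U_{j_{k-1}}-\Omega_{j_{k-1}}$.

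If $\xi_k\ge z_k$, the adversary plays low throughout block $k$. Then $\xi_{k+1}\ge\xi_k$.

Otherwise it plays high until the order for some late period $t$ of the block gives $U_t-\Omega_{t-n}\ge z_k$. It then plays low from period $t-n+1$ to the end of the block, so that $\xi_{k+1}\ge z_k$. If no such order occurs, every late period has backlog at least $(\rho_t-z_k)^+$.

In all three cases,

$$V_k(\xi_k)\le(\text{backlogging cost of block }k)+H_k(\xi_{k+1})+V_{k+1}(\xi_{k+1}).$$

For $t$ in block $k+1$ we have $x_{t+1}\ge\xi_{k+1}-\underline D_t-\theta_t$. So $\sum_kH_k(\xi_{k+1})$ exceeds the holding cost paid by at most $h\sum_t\theta_t$. Summing over $k$ yields $v_1\le9\,\mathrm{OPT}$.

**The plans.** For each $s>L$, choose a partition in which $s$ is late, say in block $k$, and let $\zeta_s=\min\{z_k,\rho_s\}$. For $t>L$ set

$$P_t=\max\Big\{U_L,\ \max_{L<s\le t}\zeta_s\Big\},\qquad Q_t=\min\big\{P_t+\Delta_{t-n},\ \max\{U_L,\overline D_t\}\big\}.$$

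This pair is feasible for (10).

For $t>L$ we have $(\overline D_t-Q_t)^+=(\rho_t-P_t)^+$. By (12), applied to both partitions, these backlogs cost at most $18\,\mathrm{OPT}$. The rest of $B(Q)$ is the backlogging cost for $t\le L$, plus at most $c(\overline D_T-U_L)^+$. Since $c\le b$, every policy pays this much under high demands. Hence $B(Q)\le19\,\mathrm{OPT}$.

We bound $H(P)$ according to which term attains the maximum in $P_t$.

- The given supply, including the periods $t\le L$, contributes at most $\mathrm{OPT}$.
- Terms $\zeta_s$ with $s$ in an earlier block than $t$, in the partition chosen for $s$, contribute at most $18\,\mathrm{OPT}$ by (12).
- If $s$ and $t$ share that block, then $\zeta_s-\underline D_t\le2R_s\le\theta_t$. These terms contribute at most $8\,\mathrm{OPT}$.

Thus $H(P)\le27\,\mathrm{OPT}$, and $G\le46\,\mathrm{OPT}$. ■

### 4.4 Lower bounds

*Proof of Theorem 1.3(iii).* Let $T=n+2q$, $\mu_t=2n$ and $\delta_t=1$, with $x_1=0$ and nothing in transit. For $t=n+1,n+3,\dots,T-1$, set $b_t=1$ and $h_{t+1}=1$. All other costs are zero.

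Take any basestock policy, with plans $P,Q$ as in Lemma 4.1(b). For each of these $q$ values of $t$,

$$(\overline D_t-Q_t)+(P_{t+1}-\underline D_{t+1})\ \ge\ 2R_t-(2n-1)=1 .$$

So either all-high or all-low demands cost at least $q/2$. By part (i), this also shows that $\mathrm{OPT}>0$.

Now consider the affine policy

$$U_t=U_{t+1}=D_{t-n}+n(2n+1)-\tfrac12(1-e_{t-n}).$$

Its orders are nonnegative. Its total cost is convex in $e$, so a worst case has every $e_j=\pm1$. We compute

$$-x_{t+1}=\tfrac12(1-e_{t-n})-\sum_{t-n<j\le t}(1-e_j),\qquad x_{t+2}=\tfrac12(1+e_{t-n})-\sum_{t-n<j\le t+1}(1+e_j).$$

Periods $t$ and $t+1$ together cost at most $1$. They cost nothing unless a maximal run of equal signs, of length at least $n$, starts in period $t-n+1$. There are at most $T/n$ such runs. The ratio of the two costs is therefore at least $\frac n4(1-\frac nT)$. Let $q$ grow. ■

*Verification of Example 1.1.* By Lemma 4.1(b), the all-low inventory of a basestock policy exceeds its all-high inventory by at least $4$ in each period $t\ge2$. This gives the bound $2T-O(1)$.

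The stated rule has nonnegative orders and pays $|e_t+e_{t-1}-\frac12e_{t-2}|$ in period $t$. Again we may assume $e_j=\pm1$. With $s_t=e_te_{t-1}$, the payment is at most $\frac32+\frac12(s_t-s_{t-1})$ for $t\ge3$, and the sum telescopes. Lemma 2.2 gives the matching lower bound.

## 5 An approximation scheme

In this section $1\le h_t,b_t\le\kappa$, so Lemma 2.2 gives $\mathcal R\le2\,\mathrm{OPT}$. Let $K=\lceil40\kappa/\epsilon\rceil$.

The algorithm does not record the individual orders in transit. It groups them into a few cells, and records what each cell will cost under a few demand outcomes.

### 5.1 Coarsening the demands

**The tail.** Let $\ell_i=\lfloor n2^{-i}\rfloor$ for $i=1,\dots,K$. These numbers decrease geometrically, so

$$\sum_{i=1}^K\ell_iR_{T-\ell_i}\le\sum_j\delta_j\sum_{i:\,\ell_i\le T-j}\ell_i\le2\mathcal R .$$

Choose $\ell$ among them with $\ell R_{T-\ell}\le2\mathcal R/K$, and let $\tau=T-\ell$. The periods after $\tau$ form the *tail*.

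**The cells.** Partition $1,\dots,\tau$ into intervals called *cells*, working from right to left. The cell that ends in period $z$ has length $\lceil n_z/K\rceil$, except that the leftmost cell may be shorter.

At most $K^2$ cells have $n_z<n$. Indeed, for these cells $n_z$ starts above $n2^{-K}$ and grows by a factor of at least $1+1/K$ from one cell to the next. Every other cell, apart from the leftmost, has length at least $n/K$. Hence $O(K^2)$ cells begin in any $n$ consecutive periods.

For $t$ in a cell with first period $a$, let

$$\tilde E_t=E_{a-n}+[E_a-E_{a-n}].$$

The bracket rounds toward zero to a multiple of $R_a/K$, so it takes at most $2K+1$ values. For $t$ in the tail, let

$$\tilde E_t=E_{\tau-n}+E_t-E_\tau .$$

**Lemma 5.1** *For all demands, $\sum_t|\tilde E_t-E_t|\le5\mathcal R/K$.*

*Proof.* The tail contributes at most $\ell R_\tau\le2\mathcal R/K$.

The cell containing $j$ has at most $1+n_j/K$ periods. So replacing $E_t$ by $E_a$ contributes at most $\sum_j\delta_jn_j/K=\mathcal R/K$.

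Rounding contributes at most $R_a/K$ for each period of the cell beginning at $a$. The cells with $j\le a<j+n$ have total length at most $2n_j$. So rounding contributes at most $2\mathcal R/K$. ■

### 5.2 The algorithm

Solve (10). If $G=0$, return the basestock policy. Otherwise $\mathrm{OPT}\le G\le4T\,\mathrm{OPT}$, and we set $g=\epsilon G/(24\kappa T^3)$.

Let $\Theta(x)$ be the optimal worst-case cost of the static problem on the tail, with initial inventory $x$. Any tail deliveries already in transit are held fixed. For interval demand, this value and an optimal solution can be computed in polynomial time [BO08, Corollary 2.6 and the discussion following it].

Consider the following finite game on periods $1,\dots,\tau$, with the original order of moves.

- The adversary picks $e_j\in g\mathbb Z\cap[-\delta_j,\delta_j]$.
- The decision maker orders nonnegative multiples of $g$, keeping $|Y_t|\le4G$.
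- Period $t$ costs $c_tu_t$, plus $\mathcal W_t(Y_t-\tilde E_t)$ rounded down to a multiple of $g$.
- There is one further charge, $\Theta(Y_\tau-E_{\tau-n})$.

**Lemma 5.2** *The finite game can be solved within the time bound of Theorem 1.4.*

*Proof.* Charge each ordering cost when the order is placed, and charge $\Theta$ when $Y_\tau$ is fixed.

After $j$ demands have been seen, call a cell with first period $a$ *open* if $j<a\le j+n$. For each open cell, store $E_{a-n}$ and a table with one entry for each possible value of the bracket. The entry is the total rounded inventory cost of those periods of the cell whose deliveries are already fixed.

A cell has at most $n$ periods, so its table is complete before $e_a$ is chosen. Once $e_a$ is known, charge the appropriate entry and discard the table.

The state consists of $j$, $E_j$, the latest $Y_t$, and the data of the $O(K^2)$ open cells. This makes $O(K^3)$ numbers. Since $|E_j|,|\tilde E_j|\le\mathcal R\le2G$, each number has $O(\kappa TG/g)$ possible values, and so does each move. Backward induction solves the game. ■

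*Proof of Theorem 1.4.* Let $v$ be the value of the finite game, and put $\beta=\kappa(5\mathcal R/K+T^2g)$.

We first show that $v\le\mathrm{OPT}+\beta$. Follow an optimal policy, rounding each order down to a multiple of $g$. Ordering costs do not rise, and each $Y_t$ moves by at most $Tg$. Before rounding, $|Y_t|\le|x_{t+1}|+|E_t|\le3\,\mathrm{OPT}$, so the moves are allowed.

Fix a play $e_1,\dots,e_\tau$. It determines all tail deliveries, because $T-n\le\tau$. Hence some choice of tail demands makes the tail cost, computed with $\tilde E$, at least $\Theta(Y_\tau-E_{\tau-n})$. Each $\mathcal W_t$ is $\kappa$-Lipschitz, so Lemma 5.1 gives the claim.

The policy we return plays optimally in the finite game, after rounding each observed $e_j$, $j\le\tau$, toward zero to a multiple of $g$. In the tail it uses the static solution for $\Theta(Y_\tau-E_{\tau-n})$, computed from the rounded demands. That argument is known before the first tail order is due.

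Measured with the rounded demands and with $\tilde E$, this policy costs at most $v+Tg$. Passing to the true demands adds at most $\beta$. Its cost is therefore at most

$$\mathrm{OPT}+2\beta+Tg\ \le\ \mathrm{OPT}+\frac{20\kappa}K\mathrm{OPT}+3\kappa T^2g\ \le\ (1+\epsilon)\,\mathrm{OPT}.\qquad■$$

## 6 Extensions

### 6.1 Other uncertainty sets

Interval demand is a special case of both models in [BO08]. In the risk budgets model of [BT06], take $\Gamma_t=t$. In the bursty model, let each peak equal $\mu_t$. So Theorem 1.2 and Theorem 1.3(iii) hold for both models. Our upper bounds are proved only for interval demand.

### 6.2 Limitations and open problems

The reduction uses $L=T/2$, exponentially large numbers and an exponentially small gap. It does not settle exact optimization for a fixed $L\ge1$, and it does not rule out a fully polynomial approximation scheme.

The exponent in Theorem 1.4 is too large for direct use, and we have not optimized the constants in Theorem 1.3. For unrestricted costs, our best polynomial-time guarantee is $4(L+1)$. By Theorem 1.3(iii), any guarantee of smaller order must use policies other than basestock policies.

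## References

[BGNV05] A. Ben-Tal, B. Golany, A. Nemirovski and J.-P. Vial, Retailer-supplier flexible commitments contracts: a robust optimization approach, *MSOM* **7** (2005), 248–271.

[BGS09] A. Ben-Tal, B. Golany and S. Shtern, Robust multi-echelon multi-period inventory control, *European J. Oper. Res.* **199** (2009), 922–935.

[BIP10] D. Bertsimas, D. Iancu and P. Parrilo, Optimality of affine policies in multistage robust optimization, *Math. Oper. Res.* **35** (2010), 363–394.

[BO08] D. Bienstock and N. Özbay, Computing robust basestock levels, *Discrete Optimization* **5** (2008), 389–414. Numbering refers to CORC Report TR-2005-09.

[BT06] D. Bertsimas and A. Thiele, A robust optimization approach to inventory theory, *Operations Research* **54** (2006), 150–168.

[DS06] M. Dyer and L. Stougie, Computational complexity of stochastic programming problems, *Math. Programming* **106** (2006), 423–432.

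[GJOW26] C. Grüne, B. Johannes, J. Orlin and L. Wulf, Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP, arXiv:2602.12350 (2026).

[HKW16] G. Hanasusanto, D. Kuhn and W. Wiesemann, A comment on "Computational complexity of stochastic programming problems", *Math. Programming* **159** (2016), 557–569.

[ISS13] D. Iancu, M. Sharma and M. Sviridenko, Supermodularity and affine policies in dynamic robust optimization, *Operations Research* **61** (2013), 941–956.

[KS58] S. Karlin and H. Scarf, Inventory models of the Arrow-Harris-Marschak type with time lag, in *Studies in the Mathematical Theory of Inventory and Production*, Stanford University Press (1958).

[P85] C. Papadimitriou, Games against nature, *J. Comput. System Sci.* **31** (1985), 288–301.

[PKGH26] M. Poss, J. Kurtz, M. Goerigk and D. Henke, The complexity landscape of robust (integer) linear programming, arXiv:2608.21574 (2026).

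[S11] A. Shapiro, A dynamic programming approach to adjustable robust optimization, *Oper. Res. Letters* **39** (2011), 83–87.

[SM73] L. Stockmeyer and A. Meyer, Word problems requiring exponential time, *Proc. 5th ACM Symposium on Theory of Computing* (1973), 1–9.

[SV19] J. Sun and J. Van Mieghem, Robust dual sourcing inventory management: optimality of capped dual index policies and smoothing, *MSOM* **21** (2019), 912–931.

[WO02] M. Weinberger and E. Ordentlich, On delayed prediction of individual sequences, *IEEE Trans. Inform. Theory* **48** (2002), 1959–1976.
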